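# Fitting a Junction with Unknown Vertex: Optimal Recovery at Low SNR in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that fits a generalized $M$-junction to a noisy $R\times R$ patch without knowing the vertex, the contrast or the noise level. Verbin and Zickler proved that the angles of a junction can be found efficiently when the vertex is given and there is no noise. We remove both assumptions, at a cost of $O(R^2\log^3R)$ operations per channel for fixed $M$. The first stage of the algorithm attains the minimax error rate over all junctions, including those with arbitrarily thin wedges or a distant vertex. For a non-degenerate junction inside the patch, the second stage returns the exact global maximizer of the likelihood over vertex, angles and colors. It does so even when the noise in each pixel exceeds the contrast by a power of $R$.

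## 1. Introduction

A few wedges around a movable vertex can describe an edge, a bar, a corner, or a meeting of several regions. The field of junctions of Verbin and Zickler [25] fits such a model to every patch of an image, and it recovers boundaries under very heavy noise. Each fit is a non-convex problem. Theorem 1 of [25] shows that one pass of coordinate descent solves it when the patch is noiseless and the vertex is known. In applications neither condition holds, and the vertex search in [25] has no guarantee.

The vertex is the main obstacle. With the vertex fixed, the problem is a one-dimensional segmentation. With the vertex free, an exhaustive method must visit the $O(R^8)$ regions formed by lines through pairs of pixels. Local search can miss a faint thin wedge, which has little effect on the likelihood until the model is nearly aligned with it.

We prove three results for unknown vertex and arbitrary noise. Here we summarize them for fixed $M$, with $K$ channels, contrast $B$, and Gaussian noise of variance $\sigma^2$.

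1. For **every** junction, a near-linear-time initialization returns an $M$-junction with integrated squared error $O(\sigma^2(K+\log R)+B^2R)$ (Theorem 1).
2. For a non-degenerate junction, a near-linear-time refinement reduces the squared error on the pixels to $O(\sigma^2(K+\log R))$. With high probability its output is the **exact global optimum** whenever $\sigma\le cBR^{1/8}/\sqrt{K+\log R}$ (Theorem 2).
3. No estimator, however slow, improves the first rate, for noise up to nearly the level at which the whole patch is invisible (Theorem 3).

Section 3 sets up the model, and Section 4 presents the algorithms and their guarantees. Section 5 treats Gaussian noise and the continuous setting of [25]. Complete proofs are in the supplement that follows the references.

## 2. Related Work

**Junction fitting.** Classical wedge fits use local optimization from a supplied starting point [9]. The closest result to ours is Theorem 1 of [25]. A recent volumetric extension [20] also initializes by coordinate descent and supports it empirically. Sarkar and Baichoo [23] prove minimax rates for a different model, in which blurred filaments are observed through point counts. Their guarantee concerns an ideal global estimator, while their implementation is a local search. We know of no earlier near-linear-time method with a guarantee for a noisy junction with unknown vertex.

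**Estimating polygonal images.** The limits imposed by a regular pixel grid are classical [17]. Brunel [6] showed that global least squares estimates polytopes at the parametric rate times a necessary logarithm. Our lower bound adapts these two arguments. Among fast methods, total variation has error bounds whose noise term grows with boundary length [16], and a variant is nearly parametric for axis-parallel rectangles [22]. Wedgelets [11] need many pieces to describe a thin bar. None of these returns a junction. The proper agnostic learners for planar regions in [12] treat binary labels and take time far above their sample size.

**Multiscale tests.** We sum along lines using a version of the recursions in [3, 4]. Such sums underlie fast detectors of faint geometric objects [1, 21]. Accepting a region when all its local averages agree is the principle of multiscale change-point inference [13].

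**Geometric algorithms.** Our initialization combines cuttings [7, 18] with iterative reweighting [5, 8]. Har-Peled and Zheng [14] use cuttings in a related problem, that of hitting "bad" convex sets with lines. Approximating a segmentation by controlling its costliest segment appears in [24]. Our refinement uses the reflection argument of Hayes and Larman [15] and integer centerpoints [2, 10].

## 3. Junction Model

Let $\Omega=[0,R]^2$, with $R\ge4$ an integer, and let $G$ be the set of its $R^2$ pixel centers, which we call pixels. An *$M$-junction*, $M\ge2$, has a vertex anywhere in the plane and $M$ rays leaving it, numbered counterclockwise. Rays may coincide. Wedge $j$ lies between rays $j$ and $j+1$ and has color $c_j\in\mathbb R^K$.

We identify a junction with its color function. Its *contrast* is $B=\max_{j,k}|c_j-c_k|$. Whenever pixel values are used, the rays are required to miss $G$, which an arbitrarily small translation ensures.

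### 3.1. Patch Likelihood

Write $\|u\|_G^2=\sum_{p\in G}|u(p)|^2$ and $\|u\|_\Omega^2=\int_\Omega|u|^2$. Given a patch $I\colon G\to\mathbb R^K$, the Gaussian negative log-likelihood of a junction $g$ is, up to constants,
$$\ell(g)=\|I-g\|_G^2 .$$
Junctions induce finitely many partitions of $G$, and the best colors for a partition are its means. Hence $\ell$ has a global minimizer.

### 3.2. Probes and Noise Level

We examine the patch through thin oriented sets of pixels. Put $\eta=1/\lceil\log_2R\rceil$. Take a dyadic interval $J\subset[0,R]$ of length $|J|\ge1$, and heights $a,b\in\eta\mathbb Z\cap[0,R]$ with $|a-b|\le2|J|$. Let $L$ be the affine function on $J$ with end values $a$ and $b$.

We approximate $L$ by a path $\gamma_{J,a,b}$ defined on the pixel columns of $J$. If $|J|=1$, its value is $(a+b)/2$. Otherwise we round $(a+b)/2$ down to $m\in\eta\mathbb Z$ and join the paths with end heights $(a,m)$ and $(m,b)$ on the two halves of $J$.

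For a power of two $w$ with $1\le w\le|J|$, and $a,b\in w\mathbb Z$, define a *probe* $A$ and its *frame* $\Pi$ by
$$A=\{(x,y)\in G: x\in J,\ \gamma_{J,a,b}(x)<y\le\gamma_{J,a,b}(x)+w\},$$
$$\Pi=\{(x,y):x\in J,\ L(x)-1\le y\le L(x)+w+1\}.$$
We keep the probes whose frames lie in $\Omega$, together with their transposes.

Let $\mathcal A$ consist of all probes and all nonempty subsets of $G$ cut out by at most five half-planes, open or closed. It contains $G$ and every single pixel, and $|\mathcal A|=R^{O(1)}$. For a junction $f$, put $n=I-f$ and define the *noise level*
$$\nu=\max_{A\in\mathcal A}\ |A|^{-1/2}\Big|\sum_{p\in A}n(p)\Big| .\tag{1}$$
Theorems 1 and 2 are deterministic and depend on the noise only through $\nu$. Throughout, $B$ is the contrast of $f$.

## 4. Analysis

The method has two stages. Initialization finds a junction that is accurate up to the statistical error or one pixel, whichever is larger. Refinement then resolves the pixels along its rays. The only inputs are $I$ and $M$.

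### 4.1. Initialization

We first denoise the patch without looking for a vertex. Let $\bar I$ be the mean of $I$, let $\bar I_A$ be its mean on $A$, and put $D=\max_p|I(p)-\bar I|$. Let $\mathcal L$ consist of the lines $y=sx+c$ with $s\in R^{-1}\mathbb Z\cap[-1,1]$ and $c\in\mathbb Z\cap[-R,2R]$, together with their transposes. Thus $|\mathcal L|=O(R^2)$. We use the following known result.

> **Cutting theorem** [7, 18]. Given $N$ positively weighted lines and $r\ge1$, one can deterministically divide the plane in time $O(Nr)$ into $O(r^2)$ possibly unbounded triangles, so that the lines meeting the interior of any one triangle carry at most $1/r$ of the total weight.

We apply it with $r=2M$ and call the intersections of the triangles with $\Omega$ *cells*. A closed convex subset of $\Omega$ is *large* if its area is at least $256R$. Every large set contains a frame (Lemma 2).

For a large cell $T$, let $m_T$ be the mean of $I$ on a largest probe whose frame lies in $T$. The cell *passes at level $\lambda$* if
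$$|\bar I_A-m_T|\le2\lambda|A|^{-1/2}\quad\text{for every probe $A$ whose frame lies in $T$}.\tag{2}$$
All other cells pass automatically and have $m_T=\bar I$.

> **Algorithm 1: Denoising by reweighting**
>
> For $\lambda=D,2D,4D,\dots$, give every line of $\mathcal L$ weight $1$ and repeat the following $\lceil6M\ln|\mathcal L|\rceil$ times.
> 1. Compute a cutting for the current weights.
> 2. If all cells pass at level $\lambda$, return the function $h$ equal to $m_T$ on each cell $T$.
> 3. Otherwise choose a failing cell and double the weight of every line that meets its interior.

The function $h$ has only $O(M^2)$ pieces, so we can afford to try $O(R^2)$ vertices against it. To include distant vertices, map the plane onto the open upper hemisphere by
$$\mathbf x\mapsto(\mathbf x/R,1)\,/\,|(\mathbf x/R,1)|.$$
The rays from a vertex become the upper parts of the meridians issuing from its image. Fix $O(R^2)$ *grid vertices* whose images are $1/R$-dense in the hemisphere. At each one, fix $\lceil2\pi R\rceil$ *grid rays* whose meridians are equally spaced. The *cost* of a wedge $W$ is $\min_c\int_{W\cap\Omega}|h-c|^2$.

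> **Algorithm 2: Projection onto junctions**
>
> For every grid vertex, and for $\tau=D^2,2D^2,4D^2,\dots$ up to the first value that is at least $D^2R^2$:
> 1. Starting from the first grid ray, repeatedly take the widest next wedge between grid rays that has cost at most $\tau$. Discard the attempt if $M+1$ wedges do not complete the circle.
> 2. If $M+1$ wedges were used, delete the ray whose removal raises the total cost least.
> 3. Color each wedge by the mean of $h$, or by $\bar I$ if it has no area in $\Omega$.
>
> Take the candidate closest to $h$ in $\|\cdot\|_\Omega$. Translate it by less than a pixel so that its rays miss $G$, and return it as $g_0$.

**Theorem 1.** *Algorithms 1 and 2 run in time $O(KM^3R^2\log^3R)$. For every patch $I$ and every $M$-junction $f$, their output is an $M$-junction $g_0$ with*
$$\max\{\|g_0-f\|_\Omega^2,\ \|g_0-f\|_G^2\}\le CM^4\,(\nu^2+MB^2R),$$
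*where $C$ is an absolute constant.*

*Proof sketch* (full proof in S1). Once $\lambda$ is above the noise and discretization error, every failing cell is crossed by one of $M$ lines that approximate the rays of $f$. The weights of these lines then grow faster than the total weight, so failures soon stop. A passing cell cannot hide a significant part of a wedge, because that part would contain a probe violating (2). Algorithm 2 loses only a factor $O(M)$ against the best junction on its grid. ∎

### 4.2. Refinement

For $0<\alpha\le1$, call a junction with contrast $B>0$ *$\alpha$-regular* if:

- its vertex lies in $\Omega$ at distance at least $\alpha R$ from the boundary;
- every two rays make an angle of at least $\alpha$, and some two make an angle of at most $\pi-\alpha$;
- adjacent wedges differ in color by at least $\alpha B$.

Any corner or T-, Y- or X-junction with an interior vertex and distinct adjacent colors is $\alpha$-regular for some $\alpha$ independent of the resolution.

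Let $g_0$ have vertex $v_0$, angles $\phi_j^0$ and colors $c_j^0$, and put $\rho=\lceil\ln R\rceil$. A junction is *near* if its vertex lies in the open square $v_0+(-\rho,\rho)^2$ and, for each $j$, its $j$th angle differs from $\phi^0_j$ by less than $\rho/R$.

The *core* is the set of pixels within $2\rho^2$ of $v_0$. The *tube* $Z_j$ is the set of pixels that lie within $3\rho$ of the line of ray $j$ of $g_0$ and have coordinate at least $\rho^2$ along that ray. Among all splits of $Z_j$ by an oriented line into a right part $P_j^-$ and a left part $P_j^+$, the *best split* is one that minimizes
$$\sum_{p\in P_j^-}|I(p)-c^0_{j-1}|^2+\sum_{p\in P_j^+}|I(p)-c^0_j|^2.\tag{3}$$

A pixel of a set $P$ is *$t$-deep* in $P$ if every closed half-plane containing it contains more than $t$ pixels of $P$. A near junction is *$t$-admissible* if, for each $j$, the $t$-deep pixels of $P_j^-$ lie to the right of its $j$th ray and those of $P_j^+$ lie to the left.

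> **Algorithm 3: Refinement**
> 1. Compute the best split of each tube, and set $t_0=R^{1/4}$.
> 2. Minimize $\ell$ exactly over the $t_0$-admissible junctions.
> 3. For each $t=t_0,2t_0,4t_0,\ldots\le R^2$, find one $t$-admissible junction and color its wedges by the means of $I$.
> 4. Among $g_0$ and the junctions found, return one with the smallest $\ell$.
>
> A step that is infeasible or undefined, for example because tubes overlap, is skipped.

**Theorem 2.** *For fixed $M$, Algorithm 3 runs in time $O(KR^2\log^3R)$. There are positive constants $C,c,R_0$, depending only on $M$ and $\alpha$, with the following property. For $R\ge R_0$, every patch $I$ and every $\alpha$-regular $M$-junction $f$, the output $g$ satisfies:*

*(a) $\|g-f\|_G^2\le C\nu^2$ and $\ell(g)\le\min\ell+C\nu^2$.*

*(b) If $\nu^2\le cB^2R^2$, the vertex of $g$ is within $d=C(1+\nu^2/(B^2R))$ of that of $f$, and its angles are within $d/R$ of those of $f$.*

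*(c) If $\nu^2\le cB^2R^{1/4}$, then $g$ is a global minimizer of $\ell$ over all $M$-junctions.*

*Proof sketch* (full proof in S2). Unless $g_0$ is already accurate enough, both $f$ and the global minimizer are near. Each differs from the best splits on $O(\nu^2/B^2)$ pixels, so each is $t$-admissible for $t$ of that order. Any $t$-admissible junction differs from the best splits on $O(t)$ pixels, which gives (a). On a lattice only $t\,(\log R)^{O(1)}$ pixels fail to be $t$-deep, so the exact search in step 2 is small. ∎

### 4.3. Optimization Details

Time is counted on a real RAM, with rounding and elementary functions at unit cost. Probe sums are computed once and reused in every round. Step 3 of Algorithm 3 is a linear program, because the angular order of two pixels is a linear condition on the vertex. Step 2 enumerates the angular orders of a small set of pixels and runs a dynamic program for each. Both procedures are specified in S2. For fixed $M$, the whole method costs as much as $O(\log^3R)$ direct evaluations of $\ell$.

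## 5. Consequences

Constants in this section may depend on $M$, and on $\alpha$ where Theorem 2 is used.

**Gaussian noise.** Suppose the entries of $n$ are independent $\mathcal N(0,\sigma^2)$. Gaussian concentration and a union bound give
$$\nu\le\sigma\big(\sqrt K+\sqrt{2\ln(|\mathcal A|/\delta)}\big)$$
with probability at least $1-\delta$. Hence $\mathbb E\nu^2=O(\sigma^2(K+\log R))$, and Theorem 1 gives
$$\mathbb E\|g_0-f\|_\Omega^2=O\big(\sigma^2(K+\log R)+B^2R\big).\tag{4}$$
The hypothesis of Theorem 2(c) holds with probability at least $1-1/R$ when $\sigma^2(K+\log R)\le c'B^2R^{1/4}$.

**Optimality.** Both terms of (4) are necessary.

**Theorem 3.** *Let $M\ge2$ and $0<\kappa<1$. Suppose $R\ge R_0(\kappa)$ and $\sigma^2(K+\ln R)\le B^2R^{2-\kappa}$. Under Gaussian noise, for every estimator $\hat f$ there is an $M$-junction $f$ of contrast at most $B$ with*
$$\mathbb E\|\hat f-f\|_\Omega^2\ge c_\kappa\big(\sigma^2(K+\ln R)+B^2R\big).$$

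The proof is in S3.

**Continuous patches.** The theorem of [25] concerns a continuous patch. Suppose a junction on the unit square is observed in white noise of intensity $\varepsilon$, and average the observation over an $R\times R$ grid. The pixel noise is then $\sigma=\varepsilon R$. Averaging changes $f$ on $O(R)$ pixels, which adds $O(B\sqrt R)$ to $\nu$. After rescaling, the expected squared $L^2$ error is
$$O\big(\varepsilon^2(K+\log R)+B^2/R\big).$$
For $\varepsilon=0$ this tends to zero as $R\to\infty$, uniformly over all junctions of contrast at most $B$ and without knowledge of the vertex. For $0<\varepsilon\le B/2$, taking $R=\lceil B^2/\varepsilon^2\rceil$ gives $O(\varepsilon^2(K+\log(B/\varepsilon)))$.

**Model error.** The quantity (1) is subadditive in $n$ and is at most $\|n\|_G$. So if $I$ is an arbitrary image $F$ plus Gaussian noise, then for every junction $f$,
$$\mathbb E\|g_0-F\|_G^2=O\big(\|F-f\|_G^2+\sigma^2(K+\log R)+B^2R\big).$$

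## 6. Limitations

Exact optimality is proved only for regular junctions. Other junctions receive the guarantee of Theorem 1. We do not claim that the dependence on $M$ or the exponent $1/4$ is sharp. The constants are large, especially in Theorem 2, and we report no experiments, so the results do not establish a speedup at the patch sizes used in [25]. Like the theorem they extend, they concern one patch with constant wedge colors and do not address the consistency terms between patches.

---

# Supplemental Material

At most one wedge of a junction has angle above $\pi$. Cutting that wedge in two divides the plane into at most $M+1$ convex *sectors*, each an intersection of at most two half-planes. We write $|\cdot|$ for the area of a region and for the size of a pixel set.

## S1. Complete proof of Theorem 1

All constants in this section are absolute. We first prove four lemmas.

**Lemma 1.** *Each probe has $w|J|$ pixels, all in the interior of its frame. There are $O(R^2\log R)$ probes, and the sums of $I$ over all of them can be computed in time $O(KR^2\log^3R)$.*

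*Proof.* Since $|J|/\eta$ is an integer, the rounded midpoint $m$ satisfies $|a-m|\le|J|$ and $|m-b|\le|J|$. It also lies between $a$ and $b$, so the recursion is well defined. Each level moves the path by at most $\eta/2$, and therefore $|\gamma_{J,a,b}-L|\le1/2$. It follows that each column of a probe has exactly $w$ pixels, all interior to the frame.

For given $|J|$ and $w$, the number of probes is
$$O\Big(\frac R{|J|}\cdot\frac Rw\cdot\frac{|J|}w\Big)=O(R^2/w^2).$$
Summing over both scales gives $O(R^2\log R)$.

Let $\Sigma(J,a,b)$ be the sum of $I$ over the pixels on or below $\gamma_{J,a,b}$. For $|J|=1$ this is a column prefix sum. Otherwise it is the sum of two entries from the previous level. Each of the $O(\log R)$ levels has $O(R^2/\eta^2)$ entries. Since $\gamma_{J,a+w,b+w}=\gamma_{J,a,b}+w$, the sum over a probe is $\Sigma(J,a+w,b+w)-\Sigma(J,a,b)$. ∎

**Lemma 2.** *Every large set $Q$ contains the frame of a probe $A$ with $|A|\ge|Q|/256$.*

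*Proof.* After transposing if necessary, assume that the horizontal extent $X$ of $Q$ is at least its vertical extent. Join a leftmost point $p$ of $Q$ to a rightmost point $q$. The segment $pq$ has slope in $[-1,1]$. Let $z\in Q$ have the greatest vertical distance $Y$ from this segment. Then $|Q|\le2XY$ and $Y\le X\le R$, so $Y\ge128$.

Take the midline of the triangle $pqz$ parallel to $pq$, and project it vertically onto $pq$. The region swept out is a parallelogram in $Q$ with horizontal extent $X/2$ and vertical thickness $Y/2$. Let $y_0(x)$ describe its lower side.

Choose a dyadic $J$ in its horizontal range with $|J|>X/8$, and a power of two $w\in(Y/16,Y/8]$. Then $1\le w\le|J|$. Let $a$ and $b$ be the least multiples of $w$ that are at least $y_0+1$ at the two ends of $J$. We have $|a-b|\le|J|+w\le2|J|$, and $y_0+1\le L\le y_0+1+w$ on $J$.

The frame therefore lies between $y_0$ and $y_0+2w+2\le y_0+Y/2$. Finally, $|A|=w|J|\ge XY/128\ge|Q|/256$. ∎

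Put
$$\lambda_*=\nu+B\sqrt{3MR},\qquad b_*=B+\nu/\sqrt R .$$
Then $Rb_*^2\le\lambda_*^2$. Since $\mathcal A$ contains $G$ and all single pixels, we also have $D\le B+2\nu\le2\lambda_*$.

**Lemma 3.** *Algorithm 1 runs in time $O(KM^3R^2\log^3R)$. Its output satisfies $\|h-f\|_\Omega^2=O(M^3\lambda_*^2)$. The mean $\bar I$ and every value of $h$ lie within $b_*$ of every color of $f$.*

*Proof.* Consider the lines that carry the rays of $f$ and meet $\Omega$. Rounding slope and intercept replaces each by a line of $\mathcal L$ at vertical distance at most $1$ from it over $[0,R]$. For steep lines we use horizontal distance instead. Let $N$ be the set of pixels within this distance $1$ of an original line. Then $|N|\le3MR$, and every pixel outside $N$ is on the same side of each original line as of its rounded version.

Suppose no rounded line meets the interior of a large cell $T$. Then $f$ takes a single color $c$ on the pixels of that interior outside $N$. Every probe $A$ with frame in $T$ satisfies
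$$|\bar I_A-c|\le\frac{\nu}{\sqrt{|A|}}+B\frac{|A\cap N|}{|A|}\le\frac{\nu+B\sqrt{|N|}}{\sqrt{|A|}}\le\frac{\lambda_*}{\sqrt{|A|}} .$$
Since $m_T$ comes from the largest of these probes, $T$ passes at every level $\lambda\ge\lambda_*$.

At such a level, each failed round thus doubles the weight of one of at most $M$ rounded lines. By the cutting property, it multiplies the total weight by at most $1+1/(2M)$. After $k\ge1$ failures,
$$2^{k/M}\le|\mathcal L|\,e^{k/(2M)},$$
so $k<6M\ln|\mathcal L|$. The algorithm therefore stops no later than the first level $\lambda\ge\lambda_*$. As $D\le2\lambda_*$, its final level satisfies $\lambda\le2\lambda_*$.

Every cell passes once $\lambda\ge DR$, because all means lie within $D$ of $\bar I$. So there are $O(\log R)$ levels and $O(M\log^2R)$ rounds. A round computes one cutting and compares $O(M^2)$ cells with $O(R^2\log R)$ probes. With Lemma 1, this gives the running time.

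By Lemma 2, each $m_T$ is a mean of $I$ over a member of $\mathcal A$ with at least $R$ pixels, and so is $\bar I$. Such a mean is within $\nu/\sqrt R$ of the convex hull of the colors of $f$. It is therefore within $b_*$ of each color.

Finally, intersect the cells with the closed sectors of $f$. This gives $O(M^3)$ convex pieces. A piece that is not large contributes at most $256Rb_*^2\le256\lambda_*^2$ to $\|h-f\|_\Omega^2$. For a large piece $Q\subset T$ of color $c$, take the probe $A$ from Lemma 2. By (1) and (2),
$$|c-m_T|\le(\nu+2\lambda)|A|^{-1/2}\le5\lambda_*|A|^{-1/2}.$$
So $Q$ contributes at most $25\cdot256\,\lambda_*^2$. ∎

**Lemma 4.** *There is an $M$-junction $f'$ with a grid vertex and grid rays such that $\|f'-f\|_\Omega^2=O(MB^2R)$.*

*Proof.* Transfer $f$ to the hemisphere, and extend it to the sphere so that it is constant on the lunes between its $M$ meridians. Rotate the sphere by at most $1/R$ to bring the vertex to a grid vertex. Colors change only within distance $1/R$ of the meridians.

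Next turn each meridian to the nearest grid meridian. This preserves their weak cyclic order and changes colors only on $M$ lunes of angle at most $1/R$.

The two steps affect spherical area $O(M/R)$. On $\Omega$, planar area is at most $3^{3/2}R^2$ times spherical area. The resulting planar junction $f'$ thus differs from $f$ on area $O(MR)$, and by at most $B$ there. ∎

*Proof of Theorem 1.* Put $\tau_*=\|h-f'\|_\Omega^2$, which is $O(M^3\lambda_*^2)$ by Lemmas 3 and 4. Consider the attempt of Algorithm 2 at the vertex of $f'$, with the first $\tau\ge\min\{\tau_*,D^2R^2\}$. Then $\tau\le D^2+2\tau_*=O(M^3\lambda_*^2)$. We claim that this attempt yields a candidate $g$ with
$$\|g-h\|_\Omega\le(1+2\sqrt{M+1})\sqrt\tau.\tag{5}$$

If $\tau\ge D^2R^2$, one wedge covers the whole circle and (5) holds. Otherwise $\tau\ge\tau_*$. The rays of $f'$ and the first grid ray form at most $M+1$ wedges, each of cost at most $\tau$. Cost is monotone under inclusion. By induction, the $i$th greedy wedge therefore ends no earlier than the $i$th of these wedges, and step 1 succeeds.

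Let $g_1$ be the function given by the means of $h$ on the greedy wedges. It satisfies $\|g_1-h\|^2_\Omega\le(M+1)\tau$. This proves (5) if there are at most $M$ wedges. It also proves (5) if some wedge has no area in $\Omega$, since a ray can then be deleted at no cost.

In the remaining case, choose in each of the $M+1$ wedges a point of $\Omega$, off all rays, that minimizes $|f'-g_1|$. Let $g_2$ color the wedge by the value of $f'$ at that point. Then $\|g_2-g_1\|_\Omega\le\|f'-g_1\|_\Omega$.

There are $M+1$ angular gaps between the chosen points, and $f'$ has only $M$ rays. So two adjacent wedges have the same color in $g_2$, and the ray between them can be deleted without changing $g_2$. Step 2 does at least as well, which gives
$$\|g-h\|_\Omega\le\|g_2-h\|_\Omega\le\|f'-h\|_\Omega+2\|g_1-h\|_\Omega .$$
This proves (5).

The selected candidate is at least as close to $h$, so its squared distance from $f$ is $O(M^4\lambda_*^2)$. By Lemma 3, its colors are within $b_*$ of every color of $f$. The final translation affects area $O(MR)$ and so adds only $O(MRb_*^2)$ to the squared error.

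The function $g_0-f$ is constant on all but $O(MR)$ of the unit pixel squares. Hence
$$\|g_0-f\|_G^2\le\|g_0-f\|_\Omega^2+O(MRb_*^2).$$
Both error bounds now follow from $\lambda_*^2\le2\nu^2+6MB^2R$.

The cost of a wedge takes time $O(KM^2)$ to compute, by clipping the cells. With binary search, an attempt needs $O(M\log R)$ such costs. There are $O(R^2\log R)$ attempts, so Algorithm 2 takes time $O(KM^3R^2\log^2R)$. ∎

## S2. Complete proof of Theorem 2

Constants in this section may depend on $M$ and $\alpha$, and $R$ is sufficiently large. We first prove three lemmas.

**Lemma 5.** *Every $M$-junction $g$ satisfies*
$$\big|\ell(g)-\ell(f)-\|g-f\|_G^2\big|\le2(M+1)\nu\|g-f\|_G.\tag{6}$$
*Consequently, if $g'$ is an $M$-junction with $\ell(g)\le\ell(g')$, then $\|g-f\|_G\le\|g'-f\|_G+2(M+1)\nu$.*

*Proof.* The left side of (6) equals $2|\langle n,g-f\rangle_G|$. The sectors of $f$ and $g$ divide $G$ into at most $(M+1)^2$ members of $\mathcal A$, and $g-f$ is constant on each. Applying (1) and Cauchy–Schwarz gives (6).

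Now put $x=\|g-f\|_G$ and $y=\|g'-f\|_G$. Using (6) for both junctions gives $x^2-y^2\le2(M+1)\nu(x+y)$, which proves the second claim. ∎

**Lemma 6.** *Let $f$ be $\alpha$-regular, and let $1\le a\le c_0R$ for a sufficiently small constant $c_0$. Suppose an $M$-junction $g$ satisfies $\|g-f\|^2\le aB^2R$ in either norm. After cyclic renumbering, its vertex is within $O(a)$ of that of $f$, its angles are within $O(a/R)$, and its colors are within $\alpha B/8$.*

*Proof.* Let $E=\{\mathbf x\in\Omega:|g-f|>\alpha B/8\}$. Markov's inequality gives $|E|\le C_1aR$. In the case of the pixel norm we also use that the rays meet only $O(R)$ pixel squares.

Put $\beta=\alpha/(8M+8)$. Along ray $j$ of $f$, between distances $\alpha R/4$ and $\alpha R/2$ from the vertex, place $M+1$ open rectangles centered on the ray. Give them length $\beta R$, half-width $2C_1a/\beta$, and gaps of length $\beta R$. For small $c_0$ they lie in $\Omega$ and meet no other ray of $f$.

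The ray divides each rectangle into two halves, each of area greater than $|E|$. The colors of $f$ on these halves differ by at least $\alpha B$, so $g$ is not constant on the rectangle. Thus every rectangle meets a ray of $g$, and some ray of $g$ meets two of them. Assign such a ray to $j$. Its line makes an angle $O(a/R)$ with ray $j$ and passes within $O(a)$ of the vertex of $f$.

Take two rays of $f$ whose angle lies in $[\alpha,\pi-\alpha]$. The lines assigned to them cross at an angle of at least $\alpha/2$, and both contain the vertex of $g$. The two vertices are therefore within $O(a)$ of each other.

The ray assigned to $j$ starts at the vertex of $g$ and meets a rectangle on ray $j$. Its direction is thus within $O(a/R)$ of the direction of ray $j$. For small $c_0$, the assignment is then a bijection preserving cyclic order. Corresponding wedges overlap in $\Omega$ on an area of order $R^2$, which exceeds $|E|$. This gives the claim about colors. ∎

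**Lemma 7.** *Let $P$ be a nonempty subset of $G$.*

*(i) If $P$ is cut out by at most four half-planes and $t\ge1$, then at most $O(t\log^8R)$ of its pixels are not $t$-deep.*

*(ii) If $P$ is cut out by a convex set, it has a pixel $z$ such that every closed half-plane containing $z$ contains at least $|P|/4$ pixels of $P$.*

*Proof.* Shift $G$ to $\{0,\dots,R-1\}^2$.

(i) We follow the idea of [15]. The trace of a half-plane on $G$ has the form $\{\psi>0\}$ for an affine $\psi$ with integer coefficients of size $O(R^2)$. To see this, consider the system requiring $\psi\ge1$ on the trace and $\psi\le-1$ on the rest of $G$. It is feasible and has rank three. Take a basic solution and clear denominators by Cramer's rule.

Adding the four forms $x+1$, $R-x$, $y+1$ and $R-y$, we can write
$$P=\{p\in\mathbb Z^2:\psi_i(p)>0\text{ for all }i\},$$
with at most eight forms, each taking values in $[1,O(R^3)]$ on $P$. Group the pixels of $P$ by the vector $(\lfloor\log_2\psi_i(p)\rfloor)_i$. There are $O(\log^8R)$ groups.

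If $p$ and $q$ are in the same group, then $\psi_i(2p-q)=2\psi_i(p)-\psi_i(q)>0$ for all $i$, so $2p-q\in P$. A closed half-plane containing $p$ contains $q$ or $2p-q$. It therefore contains at least half of the group or at least half of the reflection of the group in $p$. Hence a pixel that is not $t$-deep belongs to a group of size at most $2t$.

(ii) This is the integer centerpoint argument [2]. Doignon's theorem [10] states that a finite family of planar convex sets has a common lattice point if every four of them do. Apply it to the convex hulls of all subsets of $P$ with more than $3|P|/4$ elements. Any four such subsets intersect, so all the hulls share a lattice point $z$, which lies in $P$ by convexity. Suppose a closed half-plane contained $z$ and fewer than $|P|/4$ pixels of $P$. The remaining pixels would form one of these subsets, and its hull would miss $z$, a contradiction. ∎

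*Proof of Theorem 2.* Put $\mu=\nu^2/B^2$, and let $\hat g$ be a global minimizer of $\ell$. Lemma 5 with $g'=f$ gives
$$\|\hat g-f\|_G\le2(M+1)\nu.\tag{7}$$

If $\mu\ge R$, Theorem 1 gives $\|g_0-f\|_G=O(\nu)$. Since $\ell(g)\le\ell(g_0)$, Lemma 5 gives $\|g-f\|_G=O(\nu)$. In Steps 1–5 we assume $\mu<R$.

**Step 1: Localization.** By Theorem 1 and (7), Lemma 6 applies to $g_0$ and $\hat g$ with $a=O(1)$. We number all three junctions consistently. Since $\rho\to\infty$, both $f$ and $\hat g$ are near. The colors of $g_0$ and $\hat g$ are within $\alpha B/8$ of those of $f$.

Inside $\Omega$, ray $j$ of any near junction stays within $2\sqrt2\rho<3\rho$ of ray $j$ of $g_0$. The parameters of near junctions form a connected set, and no ray crosses a pixel outside the core and tubes as these parameters vary. Each such pixel therefore has the same wedge index in all near junctions.

Seen from any vertex in the square, the pixels of $Z_j$ have directions within $O(1/\rho)$ of $\phi_j^0$. These $M$ angular windows are disjoint, since the angles $\phi_j^0$ are at least $\alpha/2$ apart. So the tubes are disjoint. A near junction puts a pixel of $Z_j$ in wedge $j-1$ or wedge $j$ according as it lies to the right or left of ray $j$.

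**Step 2: Accuracy of the best splits.** Let $F\subset Z_j$ be the set where the best split disagrees with $f$. Write $F=F_1\cup F_2$, according to the direction of the error. Each $F_i$ is cut out by five half-planes: three for the tube and one for each split.

Let $p\in F$ have true color $c$. Let $c'$ be the color of $g_0$ for the correct side and $c''$ its color for the other side. The error at $p$ changes (3) by
$$|c-c''|^2-|c-c'|^2+2\langle n(p),c'-c''\rangle .$$
Here $|c-c''|\ge7\alpha B/8$, $|c-c'|\le\alpha B/8$ and $|c'-c''|\le2B$. The sum of these changes over $F$ is at most zero, by optimality of the best split. Hence
$$\tfrac34\alpha^2B^2|F|\le4B\nu\big(\sqrt{|F_1|}+\sqrt{|F_2|}\big),$$
and $|F|=O(\mu)$.

Each tube pixel that $\hat g$ and $f$ assign to different wedges contributes at least $(7\alpha B/8)^2$ to $\|\hat g-f\|_G^2$. By (7) there are $O(\mu)$ such pixels. So, for some constant $C_2$, both $f$ and $\hat g$ disagree with each best split on at most $C_2\mu$ pixels.

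A line that puts a $t$-deep pixel of $P_j^\pm$ on the wrong side puts more than $t$ pixels of that set on the wrong side. Therefore
$$f\text{ and }\hat g\text{ are }t\text{-admissible whenever }t\ge C_2\mu.\tag{8}$$

**Step 3: Exact search.** Let $U$ consist of the core and the tube pixels that are not $t_0$-deep in their part $P_j^\pm$. Lemma 7(i) gives $|U|=O(t_0\log^8R)$. By Step 1, every pixel outside $U$ has a known wedge index, shared by all $t_0$-admissible junctions.

Form $S$ by adding to $U$ the convex hull vertices of the set of $t_0$-deep pixels of each $P_j^\pm$. Such a hull vertex lies in a closed half-plane containing no other deep pixel of its part, so it is not $(|U|+1)$-deep. A second use of Lemma 7(i) gives
$$s:=|S|=O(R^{1/4}\log^{16}R).$$

Draw the lines through pairs of points of $S$, and the lines through each point of $S$ in the $2M$ directions $\phi_j^0\pm\rho/R$. They divide the square of allowed vertices into $O(s^4)$ open regions. As the vertex moves within one region, the points of $S$ and the $2M$ directions keep a fixed strict cyclic order around it.

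Fix a region. A junction with its vertex there is $t_0$-admissible exactly when, within the $j$th angular window, each ray $j$ comes

- after the direction $\phi_j^0-\rho/R$ and the hull vertices from $P_j^-$, and
- before the direction $\phi_j^0+\rho/R$ and the hull vertices from $P_j^+$.

These conditions depend only on the gap of the cyclic order in which each ray lies. When they hold, the $M$ gaps determine the partition of $U$, and hence of $G$. One vertex from each region therefore suffices.

With optimal colors,
$$\ell=\|I\|_G^2-\sum_j\frac{|\Sigma_j|^2}{N_j},$$
where $N_j$ is the number of pixels in wedge $j$ and $\Sigma_j$ is the sum of $I$ over them. The $j$th term depends only on the gaps of rays $j$ and $j+1$. It takes time $O(K)$ to evaluate, using prefix sums over $U$ and precomputed totals outside $U$. Fixing the first gap in all possible ways and running a dynamic program over the others takes time $O(Ks^3)$. The total over all regions is $O(Ks^7)=O(KR^2)$.

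Any admissible junction can be perturbed so that its vertex lies in an open region, without changing its partition or its admissibility. So this search carries out step 2 of Algorithm 3 exactly. If $C_2\mu\le t_0$, then by (8) it finds a global minimizer of $\ell$. The output $g$ is then a global minimizer too, and it satisfies (7). This proves (c).

**Step 4: Finding an admissible junction.** Fix $t$. Call the direction $\phi_j^0-\rho/R$ and the $t$-deep pixels of $P_j^-$ the *right items* of ray $j$. Define its *left items* in the same way from $\phi_j^0+\rho/R$ and $P_j^+$.

A suitable ray $j$ can be drawn from a vertex $v$ in the square exactly when every right item strictly precedes every left item. All these items lie in one narrow angular window. A pixel $p$ therefore precedes a pixel $q$ exactly when
$$\det(p-v,\,q-v)>0 .$$
For a direction, replace $p-v$ or $q-v$ by its unit vector. Each of these inequalities is affine in $v$.

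Together with the sides of the square, we have $O(R^2\log^2R)$ strict linear inequalities in two unknowns. Maximizing a common slack decides their feasibility and finds a solution. Linear programs in fixed dimension can be solved in deterministic linear time [19]. So step 3 of Algorithm 3 takes time $O(R^2\log^2R+KR^2)$ for each $t$.

**Step 5: Higher noise.** Suppose $C_2\mu>t_0$, and take the first $t\ge C_2\mu$ in the list. It exists because $\mu<R$, and it satisfies $t\le2C_2\mu$. By (8), the algorithm finds a $t$-admissible junction.

Let $F$ be the set of pixels of one part $P_j^\pm$ that this junction puts on the wrong side. It is cut out by a convex set. If it is nonempty, Lemma 7(ii) gives a pixel $z\in F$ such that every closed half-plane containing $z$ contains at least $|F|/4$ pixels of $F$. By admissibility, $z$ is not $t$-deep in $P_j^\pm$. Hence $|F|\le4t$.

The junction thus disagrees with the wedge indices of $f$ on at most
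$$O(\rho^4)+M(8t+C_2\mu)=O(\mu)$$
pixels, where we used $\rho^4=O(t_0)$. Let $g'$ be this junction with the colors of $f$. Then $\|g'-f\|_G^2=O(B^2\mu)=O(\nu^2)$. Replacing colors by means cannot increase $\ell$, so $\ell(g)\le\ell(g')$. Lemma 5 now gives $\|g-f\|_G=O(\nu)$.

**Step 6: Conclusion.** We have shown that $\|g-f\|_G=O(\nu)$ in every case. By (6) and (7), both $\ell(g)$ and $\ell(\hat g)$ are within $O(\nu^2)$ of $\ell(f)$. This proves (a). Part (b) follows from (a) and Lemma 6 with $a=O(1+\mu/R)$.

It remains to bound the running time. On every input, each tube has $O(R\log R)$ pixels. Sorting them radially around each of their members and keeping running sums gives all line splits, their costs (3), and all depths in time $O(KR^2\log^3R)$. The size bounds in Steps 3 and 4 use neither regularity nor any condition on the noise. There are $O(\log R)$ values of $t$ and $O(\log R)$ candidates to evaluate. The total is $O(KR^2\log^3R)$. ∎

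## S3. Complete proof of Theorem 3

It suffices to prove each of the two terms as a separate lower bound. We use $2$-junctions, which are $M$-junctions with empty wedges.

**The term $B^2R$.** Take two horizontal edges with the same pair of colors and contrast $B$, at heights $3/4$ and $5/4$. They agree on $G$, so they produce the same distribution of observations. Their squared distance on $\Omega$ is $B^2R/2$. Every estimator therefore has risk at least $B^2R/8$ on one of them.

**The term $\sigma^2(K+\ln R)$.** Put $w=\lceil R^{1-\kappa}\rceil$, and take $\lfloor R/w\rfloor$ disjoint horizontal bands of $w$ pixel rows each. For each band, form a wedge whose vertex lies on the midline of the band, far to the left, and whose rays pass through its two right corners. Inside $\Omega$ the wedge lies in the band. If the vertex is far enough away, the wedge contains all $wR$ pixels of the band and at least half of its area.

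Let $\mathcal U$ be a maximal $1/2$-separated subset of the unit sphere in $\mathbb R^K$. The standard volume bounds give $e^{cK}\le|\mathcal U|\le5^K$ for an absolute $c>0$. For each band and each $u\in\mathcal U$, color the wedge $\beta u$ and its complement $0$. If $H$ is the logarithm of the number of these junctions, then
$$c'_\kappa(K+\ln R)\le H\le2(K+\ln R).$$
Choose $\beta$ so that $\beta^2wR=\sigma^2H/8$. The hypothesis on $\sigma$ gives $\beta\le B$.

The Kullback–Leibler divergence between the observations under any two of these junctions is at most $4\beta^2wR/(2\sigma^2)=H/4$. By Fano's inequality, any rule for identifying the junction has average error probability at least
$$1-\frac{H/4+\ln2}{H}\ge\frac12$$
for large $R$.

Any two of the junctions are at squared distance at least $\beta^2wR/8$ on $\Omega$. Apply the last bound to the rule that selects the junction nearest to $\hat f$. It shows that for some $f$ in the family,
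$$\mathbb E\|\hat f-f\|_\Omega^2\ge\frac12\cdot\frac14\cdot\frac{\beta^2wR}8=\frac{\sigma^2H}{512}.\qquad∎$$
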